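\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Risk}{\mathrm{Risk}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Handover Approach to Model-based Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Over a horizon $H$, a transition model with one-step error $\epsilon$ can cost $H^2\epsilon$ in cumulative reward, and existing analyses of model-based imitation add a model term of this kind to the statistical error. We show that the two errors can be made to multiply. Our learner follows a cloned policy, hands control to a planner only when the predicted gain exceeds a fee, and trains its discriminator on branched rollouts. Its model term is $H^2\epsilon q$, where $q$ is the probability that the clone departs from a demonstration. A fixed, inaccurate model therefore leaves no error floor. For deterministic demonstrators and general function classes on arbitrary state spaces, we determine the minimax error for every $\epsilon$. If the demonstrator is optimal and the classes have $M$ members per step, a model with $\epsilon\le H^{-2}$ gives error $\tilde O(H\log M/N)$ from $N$ demonstrations, for all $N$. This is a factor $H$ below Behavioral Cloning. A model with $\epsilon\ge H^{-1}$ gives no worst-case gain.
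\end{abstract}

\section{Introduction}
Imitation learning seeks a good policy from demonstrations when the reward is not observed. Behavioral Cloning treats this as supervised learning. It needs no knowledge of the environment, but one wrong action can forfeit all later rewards, and there is a chance to err at every step \citep{ross2010}. GAN-type methods \citep{ho2016} account for the consequences of actions, and to do so they need the transitions. In practice the transitions are often replaced by a learned model, whose errors also accumulate along the trajectory.

\citet{fan2020} bound both effects with one contraction argument. The error of cloning is quadratic in the horizon. The error of GAN-type learning is linear, provided that the discriminator is well trained on the real occupancy measures. Replacing the real transition by a learned one brings the quadratic factor back. Short branched rollouts reduce this last term, but they introduce a bias that no amount of data removes. These bounds leave a basic question open. Can an inaccurate model remove the compounding error of cloning without adding a compounding error of its own, and how accurate must it be?

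We answer this question with matching upper and lower bounds. Suppose there are $N$ demonstrations of length $H$ from a deterministic policy in a class of size $P$. The discriminator chooses among $M\le P$ functions at each step, and the model has one-step total variation error at most $\epsilon$. Define
\begin{equation}\label{eq:three}
e_\pi=\min\Big\{1,\frac{\log P}{N}\Big\},\qquad
e_v=\min\Big\{1,\frac{\log M}{N}\Big\},\qquad
e_T=\min\{1,H\epsilon\}.
\end{equation}
Up to logarithmic factors, the errors in cumulative reward are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Behavioral Cloning (known) & $He_\pi$\\
GAN-type learning in the model (known) & $H(\sqrt{e_v}+e_T)$\\
Minimax error, arbitrary demonstrator (this paper) & $H(\sqrt{e_ve_\pi}+e_Te_\pi)$\\
Minimax error, optimal demonstrator (this paper) & $H(e_v+e_Te_\pi)$\\
\hline
\end{tabular}
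\end{center}
The discriminator's functions are candidate rewards in the second and third rows, and candidate optimal $Q$-functions in the last row.

Two things are new in these rates. First, the model error enters only through the product $e_Te_\pi$. The accuracy required of the model is thus independent of the accuracy required of the policy. Second, the term $He_v$ involves the complexity of a single step. If the policy and the $Q$-function are chosen freely from $M$ candidates at each step, then $\log P=H\log M$ and cloning has error $H^2\log M/N$, whereas $He_v\le H\log M/N$. We need no Lipschitz, margin, coverage or recoverability assumption, and the initial distribution is unknown.

The intuition for the product is that a demonstration is also a real rollout of the learner for as long as the two act alike. The model is needed only after they separate, so that is where we branch. A fee for leaving the clone ensures that each voluntary separation pays for the model bias it causes. The intuition for the single-step complexity is that Bellman backups are non-expansive. Two candidate value functions that agree at one step differ by $O(L)$ over the preceding $L$ steps, so a disagreement of size $L$ has to be resolved only about $H/L$ times.

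\section{Preliminaries}
We consider an MDP with horizon $H$, a standard Borel state space $\cS$, an initial distribution $\rho_0$, transitions $T_h(\cdot|s,a)$ and rewards $r_h(s,a)\in[0,1]$. The action space $\cA$ is finite so that maxima are attained; our main bounds do not depend on its size. Policies may be randomized and history dependent, and
$$R(\pi,T)=\E\Big[\sum_{h=1}^H r_h(s_h,a_h)\,\Big|\,\rho_0,\pi,T\Big],\qquad R^\star=\max_\pi R(\pi,T).$$
We write $Q^\star_h$ for the optimal $Q$-function and $T_hv(s,a)=\int v(s')T_h(ds'|s,a)$. A discounted problem fits this setting after truncation, with $r_h=\gamma^{h-1}r$ and $H$ equal to $(1-\gamma)^{-1}$ up to a logarithm.

The learner does not know $\rho_0$, $T$ or $r$. It receives $N$ independent state-action trajectories of a demonstrator $\pi_D$, a model $\hat T$, and a number $\epsilon$ such that
\begin{equation}\label{eq:model}
D_{TV}\big(T_h(\cdot|s,a)\,\|\,\hat T_h(\cdot|s,a)\big)\le\epsilon\quad\text{for all }h,s,a.
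\end{equation}
Hence $|T_hv-\hat T_hv|\le K\epsilon$ whenever $0\le v\le K$. A \emph{clone} is a deterministic Markov policy $\mu$, chosen independently of these trajectories. Its error is
$$q=\PP\big(a_h\ne\mu_h(s_h)\text{ for some }h\,\big|\,\rho_0,\pi_D,T\big).$$
Theorems~\ref{thm:any} and~\ref{thm:opt} hold for every $\mu$ and every $\pi_D$. In Theorem~\ref{thm:minimax}, we fit $\mu$ on half of the data.

\subsection{Handover Policies}
A \emph{cost} is a sequence $g=(g_h)_{h\le H}$ of bounded nonnegative functions on $\cS\times\cA$. Its expected total under $(\rho_0,\pi,T)$ is denoted by $G(\pi,g)$. We call $g$ \emph{$K$-bounded} if its expected remaining total in $\hat T$ is at most $K$, from every step and state and under every policy. Convex combinations preserve this property.

Given a cost $\bar g$ and a fee $\lambda\ge0$, set $W_{H+1}=U_{H+1}=0$ and
\begin{equation}\label{eq:plan}
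\begin{split}
W_h(s)&=\min_a\,(\bar g_h+\hat T_hW_{h+1})(s,a),\\
U_h(s)&=\min\big\{\lambda+W_h(s),\ (\bar g_h+\hat T_hU_{h+1})(s,\mu_h(s))\big\}.
\end{split}
\end{equation}
Let $\cZ_h$ be the set of states at which the first entry of the second minimum is strictly smaller. The \emph{handover policy} follows $\mu$ until the first step with $s_h\in\cZ_h$. From that step on, it takes the minimizing actions of the first line. Thus $U_h(s)$ is its remaining cost in the model when it has not yet handed over, counting $\lambda$ for a handover.

\subsection{Model-based Imitation}
Our learner is Algorithm~\ref{alg:main}. The discriminator in Lines 2 and 6 is specified in \S\ref{sec:any} and \S\ref{sec:opt}.

\begin{algorithm}[!ht]
\caption{Imitation with Handover and Branched Rollouts}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Model $\hat T$, clone $\mu$, fee $\lambda$, $N$ demonstrations.
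\FOR{$k=1,\dots,N$}
\STATE Receive a cost $\bar g^k$ from the discriminator.
\STATE Compute the handover policy $\pi_k$ and the sets $\cZ_h$ from Eq.~\eqref{eq:plan}.
\STATE Read demonstration $k$. Let $\tau$ be its first step with $s_\tau\in\cZ_\tau$ or $a_\tau\ne\mu_\tau(s_\tau)$, and $\tau=H+1$ if there is none.
\STATE If $\tau\le H$, continue $\pi_k$ in $\hat T$ from $s'_\tau=s_\tau$, obtaining $(s'_h,a'_h)_{h=\tau}^H$.
\STATE Update the discriminator.
\ENDFOR
\RETURN $\hat\pi$, which runs a uniformly chosen one of $\pi_1,\dots,\pi_N$.
\end{algorithmic}
\end{algorithm}

The discriminator compares the branched rollout with the rest of the demonstration through the linear functionals
$$B(g)=\sum_{h=\tau}^Hg_h(s'_h,a'_h),\qquad D(g)=\sum_{h=\tau}^Hg_h(s_h,a_h).$$
Both vanish if $\tau=H+1$. A subscript $k$ indicates the round. A function attached to a single step is identified with the sequence that is zero at all other steps.

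\section{Related Work}\label{sec:related}
In our notation, the transition mismatch bound of \citet[Theorem 2]{fan2020} has order $H^2\epsilon$. Their analysis of branched rollouts builds on \citet{janner2019}, and \citet{xu2020} give related bounds for imitating policies and environments. Combining such a bound with the game-theoretic learner of \citet{syed2007}, for known $\rho_0$, gives
\begin{equation}\label{eq:additive}
R(\pi_D,T)-R(\hat\pi,T)\le\tilde O\Big(H\sqrt{\log M/N}+H^2\epsilon\Big).
\end{equation}
Later model-based analyses refine the two terms by pessimism \citep{chang2021}, reward-free exploration \citep{xu2023} and variance-dependent bounds \citep{li2025}. They also treat the learning of the model, and they do not need the uniform bound~\eqref{eq:model}. However, their model terms are additive and do not vanish as demonstrations accumulate.

Without a model, cloning a deterministic demonstrator has error $O(H\log P/N)$ \citep{foster2024}. For $S$ states the minimax error is $\tilde\Theta(SH^2/N)$ when $N\ge SH$, even if the demonstrator is optimal \citep{raj2020}. With exact transitions, \textsc{Mimic-MD} attains $O(SH^{3/2}/N)$ \citep{raj2020}. \citet{swamy2022} extend the exponent $3/2$ to function approximation under Lipschitz and margin conditions. Theorem~\ref{thm:any} needs neither these conditions nor exact transitions.

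\citet{raj2021} ask whether optimality of the demonstrator helps when the transitions are known. They show that it does for one four-state MDP and for three-state MDPs with terminal rewards. \citet{joshi2025} obtain a $1/N$ rate from optimal demonstrations in contextual bandits, which include known deterministic transitions. Their bound involves the size of the whole reward class, so it is $H^2\log M/N$ for classes chosen step by step. Fast rates have also been studied for inverse reinforcement learning \citep{schlag2026} and regularized adversarial imitation \citep{zhou2026}. \citet{viano2026} show that value realizability alone does not suffice for offline imitation.

Several of our ingredients have precedents. Using demonstrations only after the first departure from cloned behavior is the idea behind \textsc{Mimic-MD} and replay estimation \citep{raj2020,swamy2022}. \citet{swamy2023} start rollouts at demonstrated states. Leaving a baseline only when the gain exceeds the model's error is the principle of safe policy improvement \citep{petrik2016}, and products of errors are familiar from doubly robust evaluation \citep{jiang2016}. Our discriminators use exponential weights as in \citet{syed2007}. The second one also uses the unequal weighting of learner and demonstrator from \citet{joshi2025}, the reward implied by a $Q$-function as in \citet{garg2021}, and a hierarchy of learning rates as in algorithmic chaining \citep{cesa2017}. To our knowledge, the product bound for imitation and the chaining over time intervals are new.

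\section{Main Result}
Fix a round and a cost $g$ that represents the true objective. We split the error into three parts:
\begin{equation}\label{eq:decomp}
\begin{split}
G(\pi_k,g)-G(\pi_D,g)
={}&\underbrace{G(\pi_k,g)-G(\pi_D,g)-\E(B-D)(g)}_{\text{model bias}}\\
&+\underbrace{\E(B-D)(\bar g^k)}_{\text{planning}}
+\underbrace{\E(B-D)(g-\bar g^k)}_{\text{discriminator}}.
\end{split}
\end{equation}
We first show that the planning term cancels the model bias. We then bound the discriminator term for arbitrary demonstrators and for near-optimal ones. Finally, we give the lower bounds. The Appendix contains all remaining proofs.

\subsection{Handover Lemma and Transition Mismatch Error}
\begin{lemma}\label{lem:handover}
Let $H\epsilon\le1/4$, let $g$ and $\bar g$ be $K$-bounded costs, and let $\pi$ be the handover policy of $\bar g$. For one round of Algorithm~\ref{alg:main}, put $p=\PP(\tau\le H)$ and $G_0=\E\sum_{h<\tau}g_h(s_h,a_h)\ge0$. Then
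\begin{gather}
G(\pi_D,g)=G_0+\E D(g),\qquad G(\pi,g)\le G_0+\E B(g)+KH\epsilon\,p,\label{eq:bias}\\
\E[B(\bar g)-D(\bar g)]\le2\lambda q+\big(KH\epsilon-\tfrac34\lambda\big)p.\label{eq:fee}
\end{gather}
\end{lemma}
The branching probability $p$ can be large, since the planner may take over often. However, if $\lambda\ge\frac83KH\epsilon$, the coefficients of $p$ in Eq.~\eqref{eq:bias} and~\eqref{eq:fee} have a nonpositive sum. Only $2\lambda q$ remains, and this is the product of the model error and the cloning error.

\subsection{Imitation of Arbitrary Demonstrators}\label{sec:any}
Suppose that $r_h$ belongs to a known class $\cR_h$ of $[0,1]$-valued functions with $|\cR_h|\le M$. For $\alpha>0$, the discriminator keeps a probability vector on each $\cR_h$:
\begin{equation}\label{eq:hedge}
w_h^k(u)\propto\exp\Big(\alpha\sum_{i<k}(B_i-D_i)(1-u)\Big),\qquad
\bar g_h^k=\sum_{u\in\cR_h}w_h^k(u)(1-u).
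\end{equation}

\begin{theorem}\label{thm:any}
If $H\epsilon\le1/4$, then Algorithm~\ref{alg:main} with the discriminator~\eqref{eq:hedge} and $\lambda=3H^2\epsilon+\alpha H$ satisfies
$$\E[R(\pi_D,T)-R(\hat\pi,T)]\le6H^2\epsilon\,q+2\alpha Hq+\frac{H\log M}{\alpha N}.$$
\end{theorem}
\begin{proof}
Let $g=1-r$. At each step $h$, the payoffs $x_k(u)=(B_k-D_k)(1-u)$ lie in $[-1,1]$ and vanish if $\tau_k=H+1$. Telescoping the normalizing constants in Eq.~\eqref{eq:hedge} and applying Hoeffding's lemma gives
$$\alpha\sum_kx_k(r_h)-\log M\le\sum_k\log\sum_uw_h^k(u)e^{\alpha x_k(u)}\le\sum_k\Big(\alpha\sum_uw_h^k(u)x_k(u)+\frac{\alpha^2}{2}\one\{\tau_k\le H\}\Big).$$
Summing over $h$,
$$\sum_k(B_k-D_k)(g-\bar g^k)\le\frac{H\log M}{\alpha}+\frac{\alpha H}{2}\sum_k\one\{\tau_k\le H\}.$$
Apply Lemma~\ref{lem:handover} with $K=H$ in each round, conditionally on the earlier rounds. By Eq.~\eqref{eq:decomp},
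$$\sum_k\E[R(\pi_D,T)-R(\pi_k,T)]\le2\lambda qN+\frac{H\log M}{\alpha}+\Big(2H^2\epsilon+\frac{\alpha H}{2}-\frac34\lambda\Big)\sum_k\PP(\tau_k\le H).$$
The last coefficient is nonpositive. Divide by $N$.
\end{proof}
The best choice of $\alpha$ gives $6H^2\epsilon q+H\sqrt{8q\log M/N}$. Compared with Eq.~\eqref{eq:additive}, the model term is multiplied by $q$ and the statistical term by $\sqrt q$.

\subsection{Imitation of Near-Optimal Demonstrators}\label{sec:opt}
We now use known classes $\cF_h$ of $[0,H]$-valued candidates for $Q_h^\star$, with $|\cF_h|\le M$. Put $\cF_{H+1}=\{0\}$, and let $\cF_0$ consist of one dummy symbol. For a candidate $\phi$, define its value and its gap by
$$V_\phi(s)=\max_a\phi(s,a),\qquad g_\phi(s,a)=V_\phi(s)-\phi(s,a)\ge0.$$
A sequence $f=(f_i,\dots,f_j)$ with $f_h\in\cF_h$ is \emph{admissible} if its implied rewards in the model are bounded:
\begin{equation}\label{eq:adm}
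-1\le f_h-\hat T_hV_{f_{h+1}}\le2\qquad\text{for }\max\{i,1\}\le h<j.
\end{equation}
Its cost $g^f$ equals $g_{f_h}$ at the steps $i<h<j$ and is zero elsewhere.

\begin{lemma}\label{lem:block}
Let $H\epsilon\le1/4$, and let $f,f'$ be admissible on $[i,j]$ with $f_j=f'_j$. Consider a trajectory of any policy in either $T$ or $\hat T$, and let $\cH_t$ be its history through $(s_t,a_t)$. Then, for every $t$,
$$\Big|\E\Big[\sum_{h\ge t}(g^f_h-g^{f'}_h)(s_h,a_h)\,\Big|\,\cH_t\Big]\Big|\le8(j-i).$$
Moreover, $g^f$ is $3H$-bounded if $[i,j]=[0,H+1]$.
\end{lemma}
A single gap can have order $H$. Nevertheless, once $f_j$ is fixed, all choices inside the interval change the expected cost by only $O(j-i)$. These choices can therefore be learned at a rate of order $1/(j-i)$ instead of $1/H$.

\subsubsection{A Multiscale Discriminator}
Starting from $[0,H+1]$, split each interval $[i,j]$ with $j-i\ge2$ at $m=\lfloor(i+j)/2\rfloor$. Every step $1,\dots,H$ is the split point of exactly one interval. The intervals that are split have depth $d\le J-1$, where $J=\lceil\log_2(H+1)\rceil$.

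A \emph{node} $\nu=(i,j,\phi,\psi)$ consists of an interval of this tree and the two endpoints $f_i=\phi$, $f_j=\psi$ of some admissible sequence on it. If $j-i=1$, set $\bar g^\nu=0$. Otherwise, an \emph{option} of $\nu$ is a function $\chi\in\cF_m$ for which both $(i,m,\phi,\chi)$ and $(m,j,\chi,\psi)$ are nodes. The node keeps a probability vector $w_\nu$ on its options, initially uniform, and defines
\begin{equation}\label{eq:tree}
g^{\nu,\chi}=\bar g^{(i,m,\phi,\chi)}+g_\chi+\bar g^{(m,j,\chi,\psi)},\qquad
\bar g^\nu=\sum_\chi w_\nu(\chi)\,g^{\nu,\chi}.
\end{equation}
The discriminator reports the cost of the root. Fix $\alpha\in(0,1/2]$ and let
$$\Lambda_d(g)=\Big(1-\frac{\alpha d}{J}\Big)B(g)-\Big(1+\frac{\alpha d}{J}\Big)D(g).$$
After each round, all nodes are updated simultaneously. A node of depth $d$ uses
\begin{equation}\label{eq:update}
w_\nu^{\mathrm{new}}(\chi)\propto w_\nu(\chi)\exp\big(\eta_\nu\Lambda_{d+1}(g^{\nu,\chi})\big),\qquad\eta_\nu=\frac{\alpha}{144J(j-i)}.
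\end{equation}
Given the nodes and the gaps along the two trajectories, an update takes $O(HM^3)$ operations, although there may be $M^H$ admissible sequences.

\begin{lemma}\label{lem:tree}
Let $H\epsilon\le1/4$. For every admissible $f$ on $[0,H+1]$,
$$\E\sum_{k=1}^N\big[(1-\alpha)B_k(g^f)-(1+\alpha)D_k(g^f)\big]\le\E\sum_{k=1}^N(B_k-D_k)(\bar g^k)+\frac{144(H+1)J^2\log M}{\alpha}.$$
\end{lemma}

\subsubsection{Error Bound}
Lemmas~\ref{lem:handover} and~\ref{lem:tree} lead to the following theorem.
\begin{theorem}\label{thm:opt}
Let $H\epsilon\le1/4$ and $\Delta=R^\star-R(\pi_D,T)$. Suppose that each $\cF_h$ contains a function within $\zeta\le1/4$ of $Q^\star_h$ in the supremum norm. Then Algorithm~\ref{alg:main} with the multiscale discriminator and $\lambda=8H^2\epsilon$ satisfies
$$\E[R(\pi_D,T)-R(\hat\pi,T)]\le32H^2\epsilon\,q+4\alpha\Delta+\frac{288(H+1)J^2\log M}{\alpha N}+8H\zeta.$$
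\end{theorem}
For an optimal demonstrator and $\zeta=0$, the choice $\alpha=1/2$ gives
$$O\Big(H^2\epsilon\,q+\frac{H\log^2H\,\log M}{N}\Big).$$
This is a finite-sample counterpart, in a learned model, of the linear horizon dependence that \citet[Corollary 2]{fan2020} derive for a well-trained discriminator. For a suboptimal demonstrator, tuning $\alpha$ adds $O(J\sqrt{\Delta H\log M/N})$.

The term in $\zeta$ allows infinite classes. If $Q_h^\star$ is a Lipschitz function of $n$ bounded parameters, which may differ from step to step, then a grid gives $\zeta\le1/N$ and $\log M=\tilde O(n)$. No regularity in the state is needed.

\subsection{Minimax Error}
Let the learner know $\hat T$, $\epsilon$ and a class $\Pi\ni\pi_D$ of at most $P$ deterministic Markov policies. In the first problem, it also knows classes $\cR_h\ni r_h$ of size at most $M$. In the second, $\pi_D$ is optimal and the learner knows classes $\cF_h\ni Q^\star_h$ of size at most $M$. Define $\Risk_{\mathrm{any}}$ and $\Risk_{\mathrm{opt}}$, respectively, as
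$$\sup_{\text{spaces, classes, }\hat T}\ \inf_{\text{learner}}\ \sup_{\rho_0,T,r,\pi_D}\E[R(\pi_D,T)-R(\hat\pi,T)],$$
where the inner supremum is over instances that satisfy these conditions and Eq.~\eqref{eq:model}.

\begin{theorem}\label{thm:minimax}
There are universal constants $c,C>0$ such that, for $H\ge4$, $N\ge2$, $4\le M\le P$ and $\epsilon\in[0,1]$, the quantities in Eq.~\eqref{eq:three} satisfy
\begin{align*}
cH(e_v+e_Te_\pi)&\le\Risk_{\mathrm{opt}}\le CH(e_v\log^2H+e_Te_\pi),\\
cH(\sqrt{e_ve_\pi}+e_Te_\pi)&\le\Risk_{\mathrm{any}}\le CH(\sqrt{e_ve_\pi}+e_Te_\pi).
\end{align*}
The term $\sqrt{e_ve_\pi}$ in the lower bound requires $M\ge(32\log_2P)^4$.
\end{theorem}
Consider classes chosen step by step, so that $\log P=H\log M$, and let $N\ge\log P$. Then
$$\Risk_{\mathrm{opt}}=\tilde\Theta\Big(\frac{H\log M}{N}\min\{H,\,1+H^2\epsilon\}\Big).$$
For $\epsilon\ge H^{-1}$, no learner improves on cloning by more than a constant factor. For $\epsilon\le H^{-2}$, the model is as good as the real transition. For arbitrary demonstrators, the second threshold is $H^{-3/2}$. None of these thresholds depends on $N$, so the model can be trained once for all target accuracies.

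\begin{corollary}\label{cor:tab}
Let $|\cS|=S$, $|\cA|=A$ and $H\ge4$. Let $\hat T$ be the empirical model built from $\lceil H^3(S+\log(HSA/\delta))\rceil$ independent transitions at each $(h,s,a)$. With probability at least $1-\delta$ over $\hat T$, for every $N$, there is a learner that imitates every deterministic Markov demonstrator with expected error $\tilde O(SH^{3/2}/N)$.
\end{corollary}
This is the rate that \textsc{Mimic-MD} attains with exact transitions. To reach error $\xi$ with as few demonstrations, \citet{xu2023} use $\tilde O(H^3S^2A/\xi^2)$ exploration episodes. Corollary~\ref{cor:tab} assumes stronger access to the environment, and its number of queries does not grow as $\xi\to0$.

\section{Conclusion}
We have determined how much an inaccurate model can help in imitating a deterministic demonstrator. With a fee for leaving the clone and rollouts that branch at the first separation, the model error is multiplied by the cloning error. With an optimal demonstrator, the remaining error is linear in the horizon up to $\log^2H$.

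The results have limits. They assume a known uniform bound in total variation and exact planning in the model. The bound~\eqref{eq:model} covers a model with uniformly small $\ell_2$ error under Gaussian process noise, but it does not cover an inexact deterministic model of a noiseless system. Theorems~\ref{thm:any} and~\ref{thm:opt} apply to stochastic demonstrators, but $q$ may then be close to one. Whether the errors can be made to multiply in these two cases remains open.

\newpage
\appendix
\section{Appendix}
Throughout, $\cH_t$ is the history of the trajectory under discussion, up to and including its action at step $t$. The branching time $\tau$ is a stopping time of the demonstration.

\subsection{Handover and Transition Mismatch}
\begin{proof}[Proof of Lemma~\ref{lem:handover}]
The identity in Eq.~\eqref{eq:bias} holds by definition. For the inequality, construct a trajectory that copies the demonstration up to the state $s_\tau$ and then follows $\pi$ with fresh draws from $T$. Before $\tau$, the policy $\pi$ has not handed over, and its action $\mu_h(s_h)$ is the demonstrated one. So at every step the next state is drawn from $T$ at the action of $\pi$, and the trajectory has the law of $(\rho_0,\pi,T)$. Its expected cost before $\tau$ is $G_0$.

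Let $v_h(s,o)\in[0,K]$ be the expected remaining total of $g$ under $\pi$ in $\hat T$, where $o\in\{0,1\}$ records whether a handover occurred before step $h$. On $\{\tau\le H\}$ we have $\E[B(g)|\cH_\tau]=v_\tau(s_\tau,0)$. Along the real continuation, the Bellman equation of $v$ and Eq.~\eqref{eq:model} give
$$g_h(s_h,a_h)\le v_h(s_h,o_h)-\E[v_{h+1}(s_{h+1},o_{h+1})\mid\text{past}]+K\epsilon.$$
Summing over $h=\tau,\dots,H$ and taking expectations proves Eq.~\eqref{eq:bias}.

For Eq.~\eqref{eq:fee}, let $\sigma$ be the first step of the demonstration with $a_\sigma\ne\mu_\sigma(s_\sigma)$, or $H+1$ if there is none. Then $\tau\le\sigma$ and $\PP(\sigma\le H)=q$. By Eq.~\eqref{eq:plan}, $U_\tau(s_\tau)$ is the conditional expectation of $B(\bar g)$ plus the fee paid in the branched rollout. If $\tau<\sigma$, the handover occurs at $\tau$, so the fee is paid for certain. Since $\PP(\tau<\sigma)\ge p-q$,
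\begin{equation}\label{eq:lowerU}
\E B(\bar g)\le\E U_\tau(s_\tau)-\lambda(p-q).
\end{equation}

Along the demonstration, set $Y_h=U_h(s_h)$ for $h\le\sigma$ and $Y_h=W_h(s_h)$ for $h>\sigma$. Eq.~\eqref{eq:plan} implies
$$Y_h\le\begin{cases}
(\bar g_h+\hat T_hU_{h+1})(s_h,a_h),&h<\sigma,\\
\lambda+(\bar g_h+\hat T_hW_{h+1})(s_h,a_h),&h=\sigma,\\
(\bar g_h+\hat T_hW_{h+1})(s_h,a_h),&h>\sigma.
\end{cases}$$
The case that applies is determined by $\cH_h$. Both $U$ and $W$ take values in $[0,K+\lambda]$. Hence, for $h\le H$,
$$Y_h\le\bar g_h(s_h,a_h)+\lambda\one\{h=\sigma\}+\E[Y_{h+1}|\cH_h]+(K+\lambda)\epsilon.$$
Multiply by $\one\{\tau\le h\}$, sum over $h$ and take expectations. Since $Y_\tau=U_\tau(s_\tau)$ and $Y_{H+1}=0$,
$$\E U_\tau(s_\tau)\le\E D(\bar g)+\lambda q+(K+\lambda)H\epsilon\,p.$$
Together with Eq.~\eqref{eq:lowerU} and $H\epsilon\le1/4$, this proves Eq.~\eqref{eq:fee}.
\end{proof}

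\subsection{Admissible Sequences and an Exponential Inequality}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $T'\in\{T,\hat T\}$ generate the trajectory, and put $y_h=f_h-T'_hV_{f_{h+1}}$. By Eq.~\eqref{eq:model} and~\eqref{eq:adm}, $y_h$ takes values in $[-5/4,9/4]$, an interval of length less than $4$. For $i<t<j$, telescoping gives
\begin{equation}\label{eq:tele}
\E\Big[\sum_{h=t}^{j-1}g_{f_h}(s_h,a_h)\,\Big|\,\cH_t\Big]
=V_{f_t}(s_t)-\E\Big[\sum_{h=t}^{j-1}y_h(s_h,a_h)+V_{f_j}(s_j)\,\Big|\,\cH_t\Big].
\end{equation}
Maximization and averaging are non-expansive, so
$$\|V_{f_h}-V_{f'_h}\|_\infty\le4+\|V_{f_{h+1}}-V_{f'_{h+1}}\|_\infty.$$
As $f_j=f'_j$, it follows that $\|V_{f_t}-V_{f'_t}\|_\infty\le4(j-t)$. Subtracting Eq.~\eqref{eq:tele} for $f'$ from the same equation for $f$ gives the bound $8(j-t)$. For $t\le i$ use the tower property, and for $t\ge j$ the sum is zero.

Finally, take $T'=\hat T$ and $[i,j]=[0,H+1]$. Then $-1\le y_h\le2$ and $V_{f_t}\le H$, so the right side of Eq.~\eqref{eq:tele} is at most $3H$.
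\end{proof}

Lemma~\ref{lem:block} controls conditional expectations only, and realized sums can be much larger. The next lemma shows that this is enough. It is a signed variant of Khas'minskii's classical lemma on additive functionals.

\begin{lemma}\label{lem:exp}
Let $z_t,\dots,z_H$ be bounded and adapted to $(\cH_h)$. Suppose that $Z_h=\E[\sum_{u\ge h}z_u|\cH_h]$ satisfies $|Z_h|\le\beta$ for all $h\ge t$. If $|x|\beta\le1/2$, then
$$\E\Big[\exp\Big(\sum_{h\ge t}\big(xz_h-2x^2\beta|z_h|\big)\Big)\,\Big|\,\cH_t\Big]\le1+xZ_t.$$
\end{lemma}
\begin{proof}
Use backward induction on $t$, with $Z_{H+1}=0$. Let $Z'=\E[Z_{t+1}|\cH_t]=Z_t-z_t$, so that $|Z'|\le\beta$. By the induction hypothesis, the left side is at most $\exp(xz_t-2x^2\beta|z_t|)(1+xZ')$. By the mean value theorem, for some $|\xi|\le\beta$,
$$\log(1+xZ_t)-\log(1+xZ')=\frac{xz_t}{1+x\xi}=xz_t-\frac{x^2z_t\xi}{1+x\xi}\ge xz_t-2x^2\beta|z_t|.$$
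This completes the induction.
\end{proof}

\subsection{Imitation of Near-Optimal Demonstrators}
\begin{proof}[Proof of Lemma~\ref{lem:tree}]
\emph{One node and one round.} Condition on the earlier rounds, and fix a node $\nu=(i,j,\phi,\psi)$ of depth $d$ with $j-i\ge2$. By induction on Eq.~\eqref{eq:tree}, each $g^{\nu,\chi}$ and $\bar g^\nu$ is a convex combination of costs of admissible sequences on $[i,j]$ that end in $\psi$. Therefore $z^\chi=g^{\nu,\chi}-\bar g^\nu$ satisfies the bound of Lemma~\ref{lem:block} with $\beta=8(j-i)$, along both the demonstration and the branched rollout. Apply Lemma~\ref{lem:exp} on each event $\{\tau=t\}$. For $|x|\beta\le1/2$ and $X\in\{B,D\}$, this gives
\begin{equation}\label{eq:mgf}
\E\exp\big(xX(z^\chi)-2x^2\beta X(|z^\chi|)\big)\le1+x\,\E X(z^\chi).
\end{equation}

Put $\delta=\alpha/(2J)$, $\bar\alpha=\alpha(d+\frac12)/J\le\frac12$ and $\eta=\eta_\nu=\delta/(9\beta)$. Costs are nonnegative, so $|z^\chi|\le g^{\nu,\chi}+\bar g^\nu$. Hence
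\begin{align*}
\Lambda_{d+1}(g^{\nu,\chi})-\Lambda_d(\bar g^\nu)
&=(1-\bar\alpha)B(z^\chi)-(1+\bar\alpha)D(z^\chi)-\delta\,(B+D)(g^{\nu,\chi}+\bar g^\nu)\\
&\le\big[(1-\bar\alpha)B(z^\chi)-\delta B(|z^\chi|)\big]+\big[-(1+\bar\alpha)D(z^\chi)-\delta D(|z^\chi|)\big].
\end{align*}
Let $x_1=2\eta(1-\bar\alpha)$ and $x_2=-2\eta(1+\bar\alpha)$. Both satisfy $|x|\le3\eta$, and thus $|x|\beta\le1/2$ and $2x^2\beta\le2\eta\delta$. The inequality $e^{u+v}\le\frac12(e^{2u}+e^{2v})$ and Eq.~\eqref{eq:mgf} yield
$$\E\exp\Big(\eta\big[\Lambda_{d+1}(g^{\nu,\chi})-\Lambda_d(\bar g^\nu)\big]\Big)\le1+\frac{x_1}{2}\E B(z^\chi)+\frac{x_2}{2}\E D(z^\chi).$$
Average over $\chi\sim w_\nu$. The linear terms vanish because $\sum_\chi w_\nu(\chi)z^\chi=0$. By Jensen's inequality,
\begin{equation}\label{eq:round}
\E\log\sum_\chi w_\nu(\chi)e^{\eta\Lambda_{d+1}(g^{\nu,\chi})}\le\eta\,\E\Lambda_d(\bar g^\nu).
\end{equation}

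\emph{One node and all rounds.} We suppress the round index on $\Lambda$, the weights and the costs. By Eq.~\eqref{eq:update}, the logarithms in Eq.~\eqref{eq:round} telescope over $k$. For each fixed option $\chi$, their sum is at least $\eta\sum_k\Lambda_{d+1}(g^{\nu,\chi})-\log M$. Therefore
\begin{equation}\label{eq:node}
\E\sum_k\big[\Lambda_{d+1}(g^{\nu,\chi})-\Lambda_d(\bar g^\nu)\big]\le\frac{144J(j-i)\log M}{\alpha}.
\end{equation}

\emph{All nodes along $f$.} For each interval $[i,j]$ that is split, apply Eq.~\eqref{eq:node} to $\nu=(i,j,f_i,f_j)$ and $\chi=f_m$, and add the results. At each of the $J$ depths, the lengths sum to at most $H+1$. So the right sides sum to at most $144(H+1)J^2\log M/\alpha$.

On the left, Eq.~\eqref{eq:tree} writes $\Lambda_{d+1}(g^{\nu,f_m})$ as $\Lambda_{d+1}(g_{f_m})$ plus one term for each child. A child's term is zero if the child has length one. Otherwise it cancels the negative term in that child's inequality. In round $k$, what remains is
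$$\sum_{m=1}^H\Lambda_{d(m)+1}(g_{f_m})-\Lambda_0(\bar g^k),$$
where $d(m)\le J-1$ is the depth of the interval split at $m$. For a nonnegative cost, $\Lambda_d$ is nonincreasing in $d$. The last display is thus at least $\Lambda_J(g^f)-\Lambda_0(\bar g^k)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Choose $f_h\in\cF_h$ with $\|f_h-Q^\star_h\|_\infty\le\zeta$. The function $f_h-\hat T_hV_{f_{h+1}}$ is within $2\zeta+H\epsilon\le3/4$ of $r_h$. So $f$ is admissible, and in particular the root is a node. By Lemma~\ref{lem:block}, the costs $g^f$ and $\bar g^k$ are $3H$-bounded.

Conditionally on the earlier rounds, let $p_k=\PP(\tau_k\le H)$. Lemma~\ref{lem:handover} with $K=3H$ and $\lambda=8H^2\epsilon$, together with $G_0\ge0$, gives
\begin{align*}
(1-\alpha)G(\pi_k,g^f)-(1+\alpha)G(\pi_D,g^f)&\le\E\big[(1-\alpha)B_k(g^f)-(1+\alpha)D_k(g^f)\big]+3H^2\epsilon\,p_k,\\
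\E(B_k-D_k)(\bar g^k)&\le16H^2\epsilon\,q-3H^2\epsilon\,p_k.
\end{align*}
Sum over $k$ and link the two lines by Lemma~\ref{lem:tree}. The terms in $p_k$ cancel, leaving
$$(1-\alpha)\,\E G(\hat\pi,g^f)\le(1+\alpha)G(\pi_D,g^f)+16H^2\epsilon\,q+\frac{144(H+1)J^2\log M}{\alpha N}.$$
The telescoping in Eq.~\eqref{eq:tele}, applied to $Q^\star$ and $T$, shows that the gaps of $Q^\star$ have expected total $R^\star-R(\pi,T)$ under any $\pi$. The gaps of $f$ differ from them by at most $2\zeta$ per step, so
$$\big|G(\pi,g^f)-(R^\star-R(\pi,T))\big|\le2H\zeta.$$
The theorem follows from $1/(1-\alpha)\le2$ and $(1+\alpha)/(1-\alpha)\le1+4\alpha\le3$.
\end{proof}

\subsection{Minimax Error: Upper Bounds}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
If $\log M\ge N$, the trivial bound $H$ suffices. Otherwise, let $\mu\in\Pi$ agree with the first $N'=\lfloor N/2\rfloor$ demonstrations. A union bound gives $\PP(q>x)\le Pe^{-N'x}$. Integrating,
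$$\E q\le\bar q:=\min\{1,(1+\log P)/N'\}=O(e_\pi).$$
Suppose $H\epsilon>1/4$, and return $\mu$. Its trajectory can be coupled to equal a demonstration with probability $1-q$. Its expected error is therefore at most $H\bar q=O(He_Te_\pi)$.

Suppose $H\epsilon\le1/4$, and run Algorithm~\ref{alg:main} on the other $N-N'$ demonstrations. The bounds in Theorems~\ref{thm:any} and~\ref{thm:opt} are affine in $q$, so we may average them over $\mu$. Take $\alpha=\sqrt{\log M/(\bar qN)}$ in the former, and $\alpha=1/2$, $\Delta=\zeta=0$ in the latter.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tab}]
By Hoeffding's inequality and a union bound over all $(h,s,a)$ and all subsets of $\cS$, Eq.~\eqref{eq:model} holds with $\epsilon=H^{-3/2}$ with probability at least $1-\delta$. Let $\tilde r_h(s,a)$ be $r_h(s,a)$ rounded down to a multiple of $1/N$ if $a$ is the demonstrator's action at $(h,s)$, and zero otherwise. Passing from $r$ to $\tilde r$ lowers the demonstrator's value by at most $H/N$ and does not raise the learner's value. Each $\tilde r_h$ lies in a known class of size $M=(A(N+1))^S$, and there are $A^{SH}\le M^H$ deterministic Markov policies. Apply the upper bound on $\Risk_{\mathrm{any}}$ with $P=M^H$.
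\end{proof}

\subsection{Minimax Error: Lower Bounds}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
It suffices to obtain each term separately. The three constructions hide one bit at each of many rare states, a device used by \citet{raj2020} and \citet{viano2026}.

In all of them $\cA=\{\pm1\}$, $m=\lfloor H/4\rfloor$, and there are $n\le N$ \emph{contexts}. The initial state is context $x$ with probability $1/(2N)$, and is an absorbing null state otherwise. At a designated step $h(x)\le m$, action $a$ moves $x$ to the state $(x,a)$. The demonstrator plays a hidden bit $b_x$ there. Unless stated otherwise, states do not move and the demonstrator plays $+1$. The steps $h(x)$ are arbitrary. If they are spread evenly, $\Pi$ is a product class with $O(1+n/H)$ bits per step.

A given context appears in the demonstrations with probability at most $1/2$. If the bits are independent and uniform, it follows that any learner's episode enters a state $(x,-b_x)$ with probability at least
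\begin{equation}\label{eq:miss}
\frac{n}{2N}\cdot\frac12\cdot\frac12=\frac{n}{8N}.
\end{equation}

\emph{The term $He_v$.} Take $n=\min\{N,\lfloor\log_2M\rfloor\}$, uniform bits and $\hat T=T$. The reward is $1$ at the states $(x,b_x)$ on steps $h>m$, and $0$ otherwise. The demonstrator is optimal, and each class has at most $2^n\le M$ members. By Eq.~\eqref{eq:miss}, the average error is at least $(H-m)n/(8N)=\Omega(He_v)$.

\emph{The term $He_Te_\pi$.} Take $n=\min\{N,\lfloor\log_2P\rfloor-1\}$, uniform bits, and one more independent uniform bit $b_0$. Add a state $\mathsf{lost}$ and two absorbing states $\mathsf{end}_{\pm1}$. After each of the steps $m+1,\dots,2m$, the states $(x,-b_x)$ move to $\mathsf{lost}$ with probability $\epsilon$. At step $2m+1$, action $a$ moves $\mathsf{lost}$ to $\mathsf{end}_a$, and the demonstrator's action there is $b_0$. The reward is $0$ at $\mathsf{end}_{-b_0}$ and $1$ elsewhere. The model omits the moves to $\mathsf{lost}$ and is otherwise exact. It satisfies Eq.~\eqref{eq:model} and does not depend on the bits.

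The demonstrator collects $H$, so it is optimal. Every state except $\mathsf{end}_{-b_0}$ has optimal value $H-h+1$ at step $h$. Hence $r_h$ and $Q^\star_h$ depend on $b_0$ only, and their classes have two members. Also $|\Pi|=2^{n+1}\le P$. The demonstrations never reach $\mathsf{lost}$, so the learner's action there is independent of $b_0$. By Eq.~\eqref{eq:miss}, the average error in both problems is at least
$$\frac{n}{8N}\,\big(1-(1-\epsilon)^m\big)\cdot\frac12\,(H-2m-1)=\Omega(He_Te_\pi).$$

\emph{The term $H\sqrt{e_ve_\pi}$.} Take $\hat T=T$ and
$$n=\min\{N,\lfloor\log_2P\rfloor\},\qquad\kappa^2=\min\{1,\log M/(2n)\}.$$
Draw a code $\theta_1,\dots,\theta_M\in\{\pm1\}^n$ uniformly at random and reveal it to the learner. Draw a hidden index $I$ uniformly. The reward is $1$ at the states $(x,\theta_I(x))$ on steps $h>m$, and $0$ otherwise. Independently for each $x$, let $b_x=\theta_I(x)$ with probability $(1+\kappa)/2$. Given the code, each reward class has at most $M$ members, and $|\Pi|=2^n\le P$.

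Fix $x$. Given the code and $(b_y)_{y\ne x}$, the posterior of $I$ is
$$\omega_i=\frac{L_i}{\sum_lL_l},\qquad L_i=\prod_{y\ne x}\big(1+\kappa\theta_i(y)b_y\big).$$
The posterior mean of $\theta_I(x)$ is $u=\sum_i\omega_i\theta_i(x)$. The signs $\theta_i(x)$ are independent of $\omega$, so $\E u^2=\E\sum_i\omega_i^2=\E\omega_I$. Let $\E_0$ refer to the law under which $b$ is uniform and independent of the code. Then
$$\E\omega_I=\frac1M\E_0\sum_iL_i\omega_i\le\frac1M\Big(\E_0\sum_iL_i^2\Big)^{1/2}\le\Big(\frac{(1+\kappa^2)^n}{M}\Big)^{1/2}\le M^{-1/4}.$$
Since $M\ge(32n)^4$ and $\kappa^2\ge1/(2n)$, we obtain $\E|u|\le M^{-1/8}\le\kappa/4$.

Condition also on the initial states of the demonstrations and on the learner's randomness, which are independent of the code, $I$ and $b$. Let $a$ be the learner's action at $(h(x),x)$. If $x$ was not demonstrated, the conditional mean of $a\theta_I(x)$ is at most $|u|$. If it was, $a$ may depend on $b_x$. The conditional mean of $\theta_I(x)\one\{b_x=\pm1\}$ is $(u\pm\kappa)/2$, so that of $a\theta_I(x)$ is at most $|u|+\kappa$. Therefore
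$$\E[a\theta_I(x)]\le\frac\kappa4+\frac\kappa2,\qquad\text{whereas}\qquad\E[b_x\theta_I(x)]=\kappa.$$
Summing over contexts, the average error is at least
$$\frac{n}{2N}\cdot\frac{H-m}{2}\cdot\frac\kappa4=\Omega\big(H\sqrt{e_ve_\pi}\big).$$
This holds for learners that depend arbitrarily on the code. Hence some fixed code has Bayes risk at least this large.
\end{proof}

\end{document}
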